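# Computational Limits of Outcome-Free Weighting for General Continuous Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2026) estimate the general dose-response function (GDRF) of a convex loss by weighted local linear regression. Given the sieve, their weights are cheap to compute, ignore the outcomes, and are the same for every loss. This paper asks whether any weights can keep these three features when the number $d$ of covariates grows with the sample size $N$. We take a linear outcome model and an arbitrary treatment assignment with overlap, and assume that noisy sparse parities are hard to detect. Then stable, polynomial-time, outcome-free weights can be consistent with $d$ a power of $N$ if and only if the loss is a polynomial. If the loss has singularities of order $p$, their best rate is exactly $(\log d/\log N)^{p/2}$, with $p=1$ for quantiles and $p=2$ for asymmetric expectiles and Huber's loss. One set of bounded minimum-variance weights attains all these rates. For the closed-form weights, the lower bounds need no hardness assumption. A polynomial rate returns for every loss if the weights may take exponential time or may use the outcomes.

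## 1 Introduction

Ai, Huang and Zhang (2026), building on Ai et al. (2021), treat means, quantiles and expectiles of a potential outcome in one framework. They first reweight the sample using treatments and covariates alone, and then minimize a weighted loss. The separation is attractive, because the weights can be fixed before any outcome is seen (Rubin, 2008) and reused for every loss. In their theory the number of covariates is fixed, and all losses behave alike.

This paper asks which losses can be served by fast outcome-free weights when there are many covariates. The answer depends sharply on the loss, even if the outcome is linear in the covariates. For $\log^2N\le d\le N^{o(1)}$, under a hardness assumption for noisy parities, we obtain the following rates.

| Dose-response function | Best rate of fast, stable, outcome-free weights |
|---|---|
| Mean | a power of $N^{-1}$ |
| Any other expectile, or Huber's location | $\log d/\log N$ |
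| Any quantile | $(\log d/\log N)^{1/2}$ |

When $d$ is a power of $N$, no non-polynomial loss admits consistent weights of this kind, however smooth the loss is. The obstacle is computational: slow outcome-free weights and fast outcome-assisted weights both converge at a polynomial rate.

The results connect two literatures. Work on balancing weights bounds the error in terms of a class of outcome or weight functions (Wang and Zubizarreta, 2020; Bruns-Smith and Feller, 2022). For continuous treatments, Sengupta and Imai (2026) study means under minimum-variance balancing. Jiang et al. (2026) study quantiles with many covariates, assuming mixed smoothness of the weight function and a near-optimal neural network fit. Zhang (2022) proves hardness for a balancing problem in the design of experiments. We know of no published classification of losses, or computationally optimal rate, for weighting estimators.

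In learning theory, Kalai et al. (2008), Klivans and Kothari (2014) and Goel, Karmalkar and Klivans (2019) use the correlation of a ridge function with a parity to show that agnostic learning is hard. Diakonikolas et al. (2021) show that polynomial regression is essentially optimal for agnostic learning of Gaussian data by statistical queries. We borrow the parity correlation idea. Those reductions, however, evaluate a hypothesis returned by the learner. A weighting rule returns none, and it need not balance any function class. It only has to make one nonlinear estimate accurate, for outcomes that the reduction cannot simulate. Our main step converts that accuracy into a testable property of the weights, with no loss in rate.

Section 2 sets up the problem and Section 3 defines the weights. Section 4 contains the classification and the optimal rates. Section 5 shows how to recover a polynomial rate. Proofs are in the Appendix.

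## 2 Basic Framework

We observe $N$ independent copies of $(T,\boldsymbol X,Y)$, with $T\in[0,1]$, $\boldsymbol X\in[-1,1]^d$, $d\le N$ and $Y=Y^*(T)$. The loss $\mathcal L$ is convex, with $\mathcal L\ge0=\mathcal L(0)$ and $\mathcal L(v)\to\infty$ as $|v|\to\infty$. Its right derivative $\psi$ grows at most exponentially. The GDRF is
$$g(t):=\arg\min_a\mathbb E\,\mathcal L\{Y^*(t)-a\}.$$
Fix a sufficiently large constant $A$, and a sufficiently large constant $A_{\mathcal L}$ depending on the loss. Let $\mathcal P_d$ be the set of laws satisfying the following.

**Assumption 1 (Design).** $\mathbb E\boldsymbol X=0$, $\mathbb E\boldsymbol X\boldsymbol X^\top\succeq I/A$, and $\mathbb E\exp\{(u^\top\boldsymbol X)^2/A\}\le2$ for all unit vectors $u$. Moreover, $1/A\le f_{T|X}\le A$.

**Assumption 2 (Outcome).** $Y^*(t)=\alpha(t)+\beta(t)^\top\boldsymbol X+\varepsilon$, where $\alpha$ and $\beta$ are $A$-Lipschitz and $\|\beta(t)\|\le1$. The error is independent of $(T,\boldsymbol X)$, has mean zero and a density bounded by $A$, and satisfies $\mathbb E\exp(\varepsilon^2/A)\le2$.

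**Assumption 3 (Identification).** The function $g$ is differentiable and $|g-\alpha|\vee|g'|\le A_{\mathcal L}$. With $\Psi_t(s):=\mathbb E\psi\{Y^*(t)-g(t)-s\}$,
$$(s'-s)/A_{\mathcal L}\le\Psi_t(s)-\Psi_t(s')\le A_{\mathcal L}(s'-s)\quad\text{for }-2\le s\le s'\le2.$$

Assumption 2 implies unconfoundedness. The stabilized weight $\pi=f_T/f_{T|X}$ is at most $A^2$, and no model is imposed on it.

A *rule* is a possibly randomized map from $\{(T_i,\boldsymbol X_i)\}_{i=1}^N$ to real weights $w_1,\dots,w_N$ and a bandwidth $h\le1/8$. Rules are therefore outcome-free, but they may depend on the loss. The estimator is that of Ai, Huang and Zhang:
$$(\widehat g(t),\widehat{g'}(t))\in\arg\min_{(\theta_1,\theta_2)}\sum_{i=1}^Nw_i\,\mathcal L\{Y_i-\theta_1-\theta_2(T_i-t)\}\,\mathcal K_h(T_i-t).\tag{2.1}$$
Here $\mathcal K_h(v)=\mathcal K(v/h)$, and for definiteness $\mathcal K(v)=\frac34(1-v^2)_+$. The error at dose $t$ is
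$$D(t):=\min\big\{1,\ |\widehat g(t)-g(t)|+h|\widehat{g'}(t)-g'(t)|\big\}.$$
We take the supremum over minimizers if there are several, and set $D(t)=1$ if there is none. The risk is
$$r_N(P):=\Big\{\mathbb E_P\sup_tD(t)^2\Big\}^{1/2},\qquad\mathcal R_N:=\sup_{P\in\mathcal P_d}r_N(P).$$

A rule is *fast* if it runs in time polynomial in $N$. As usual, real numbers are carried to polynomially many digits and rounding errors are suppressed. A rule is *stable* if, for some constant $M$, all large $N$, all $t$ and all $P\in\mathcal P_d$,
$$\mathbb P\Big\{0<\sum_i|w_i|\mathcal K_h(T_i-t)\le M\sum_iw_i\mathcal K_h(T_i-t)\Big\}\ge\frac12.\tag{2.2}$$

The argument has three parts.

- **Part I:** Show that an accurate fast rule detects noisy parities.
- **Part II:** Determine how strongly a parity in the treatment assignment can confound a given loss.
- **Part III:** Construct weights that match the resulting lower bound.

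**Remark 1.** Our lower bounds cover all nonnegative weights, including the entropy weights of Ai et al. (2021). For such weights, the event in (2.2) with $M=1$ fails only if the criterion (2.1) vanishes identically, and then $D(t)=1$. Signed weights with unbounded $M$ are not covered. Nor are weights tuned by cross-validation on the outcomes.

## 3 Bounded Minimum-Variance Weights and Estimation Algorithm

Let $\mathcal V$ be a finite dictionary of functions from $[-1,1]^d$ to $[-1,1]$ that contains the constant $1$. Put $J=\lceil N^{1/2}\rceil$, $h=N^{-1/4}$ and $\lambda=N^{-1/5}$.

1. Divide $[0,1]$ into equal cells $I_1,\dots,I_J$ with midpoints $t_1,\dots,t_J$.
2. Minimize $\sum_i(w_i-1)^2$ subject to $0\le w_i\le A^2$ and, for all $j\le J$ and $v\in\mathcal V$,
$$\Big|\frac JN\sum_{T_i\in I_j}w_iv(\boldsymbol X_i)-\frac J{N(N-1)}\sum_{T_i\in I_j}\sum_{l\ne i}v(\boldsymbol X_l)\Big|\le\lambda.\tag{3.1}$$
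If the constraints are infeasible, set $w_i\equiv1$.
3. Compute (2.1).

Step 2 is a convex quadratic program, so the rule is fast for polynomially many efficiently computable functions $v$. We write $\mathcal V_k$ for the set of monomials of degree at most $k$.

**Remark 2.** The objective and the leave-one-out target come from Ai, Huang and Zhang (2026). Nonnegativity and approximate balance follow Zubizarreta (2015), and Sengupta and Imai (2026) also balance within dose cells. Our contribution is the optimality theory. The polynomial exponents in this paper are chosen for convenience and are not optimized.

## 4 Theoretical Properties

Constants $c,C>0$ may depend on $A$, $A_{\mathcal L}$ and $\mathcal L$, and may change from line to line. We write $\varphi$ for the standard normal density and $\chi_S(\boldsymbol x)=\prod_{j\in S}x_j$. All statements are for sufficiently large $N$.

### 4.1 Lower and Upper Bounds for a General Loss

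In the *noisy parity problem* one receives independent pairs $(\boldsymbol X,B)$, with $\boldsymbol X$ uniform on $\{\pm1\}^d$ and $B\in\{\pm1\}$. The task is to test
$$H_0:\mathbb E(B|\boldsymbol X)=0\qquad\text{against}\qquad H_1:\mathbb E(B|\boldsymbol X)=\chi_S(\boldsymbol X)/2\ \text{ for some }|S|=k.$$
Let $\mathsf C(d,k)$ be the least size of a randomized Boolean circuit that does so with all error probabilities at most $1/3$.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs and $W=b\sum_j\sigma_j$. Let $\varepsilon$ be independent of the signs with density $f$, and let $g_0$ minimize $a\mapsto\mathbb E\mathcal L(W+\varepsilon-a)$. Define the *parity coefficient* of the loss by
$$\rho_k:=\sup_{b,f}|\rho(b,f)|,\qquad\rho(b,f):=\mathbb E\{\sigma_1\cdots\sigma_k\,\psi(W+\varepsilon-g_0)\}.$$
The supremum is over *admissible* pairs, meaning $0<b\le k^{-1/2}$ and $\varphi/4\le f\le4\varphi$.

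**Theorem 1.** *There is $c_0>0$, depending only on $\mathcal L$, with the following property. For every fast stable rule there is $C_1$ such that, for all $1\le k\le d$,*
$$\rho_k>0\ \text{ and }\ \mathcal R_N\le c_0\rho_k/M\quad\Longrightarrow\quad\mathsf C(d,k)\le N^{C_1}.$$

We say that $\mathcal L$ has *order* $p\ge1$ if it is not a polynomial and, almost everywhere,
$$\psi(v)=P_0(v)+\sum_{l=1}^{n_0}\big\{a_l^+\mathbb 1(v>v_l)+a_l^-\mathbb 1(v<v_l)\big\}|v-v_l|^{p-1},\tag{4.1}$$
for a polynomial $P_0$ and distinct knots $v_l$. The check loss has order 1. Huber's loss and the expectile loss at any level other than $1/2$ have order 2. The loss $|v|^p$ has order $p$ unless $p$ is an even integer.

**Proposition 1.** *(i) If $\mathcal L$ is not a polynomial, then $\rho_k>0$ for infinitely many $k$. (ii) If $\mathcal L$ has order $p$, then $\rho_k\ge ck^{-p/2}$ for all large $k$.*

For the upper bound, let $m_{j,s}(\boldsymbol x):=\mathbb E[\psi\{Y^*(t_j)-g(t_j)-s\}\,|\,\boldsymbol X=\boldsymbol x]$ and
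$$\mathcal E:=\max_j\sup_{|s|\le1}\inf_{\boldsymbol c}\Big\{\mathbb E\Big|m_{j,s}(\boldsymbol X)-\sum_{v\in\mathcal V}c_vv(\boldsymbol X)\Big|+\lambda(1+\|\boldsymbol c\|_1)\Big\}.$$

**Proposition 2.** *Let $d\le N^{1/20}$ and $\log|\mathcal V|\le N^{1/15}$. The rule of Section 3 is stable with $M=1$, and $r_N(P)\le C\mathcal E$ for every $P\in\mathcal P_d$.*

### 4.2 Classification of Losses and Optimal Rates

The results above are unconditional. To rule out fast rules we use one of two hypotheses.

**Assumption 4 (Hardness).**

(i) $\limsup_{d\to\infty}\log\mathsf C(d,k)/\log d$ tends to infinity with $k$.

(ii) For some $c_*>0$ and $k_0$, we have $\mathsf C(d,k)\ge d^{c_*k}$ whenever $k_0\le k\le\sqrt d$.

Part (ii) implies part (i). It is a circuit form of the $d^{\Omega(k)}$ hypothesis used by Klivans and Kothari (2014) and Goel, Karmalkar and Klivans (2019). They state it for recovering $S$, which reduces to testing by rerandomizing one coordinate at a time. Both parts are conjectures. For comparison, the algorithm of Valiant (2015) takes time about $d^{0.8k}$.

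**Theorem 2.** *Let $d=\lfloor N^\delta\rfloor$ with $0<\delta\le1$.*

*(i) If $\mathcal L$ is a polynomial of degree $n$ and $\delta\le1/(20n)$, the fast stable rule with dictionary $\mathcal V_{n-1}$ has $\mathcal R_N\le CN^{-1/6}$.*

*(ii) If $\mathcal L$ is not a polynomial and Assumption 4(i) holds, then for every $\delta$, every fast stable rule has $\limsup_N\mathcal R_N>0$.*

**Theorem 3.** *Let $\mathcal L$ have order $p$, and let $\log^2N\le d\le N^{1/20}$.*

*(i) The fast stable rule with dictionary $\mathcal V_k$, $k=\lfloor\log N/(30\log d)\rfloor$, has*
$$\mathcal R_N\le C(\log d/\log N)^{p/2}.$$

*(ii) Under Assumption 4(ii), for every fast stable rule there is $c'>0$ such that*
$$\mathcal R_N\ge c'(\log d/\log N)^{p/2}.$$

The weights in Theorem 3(i) do not depend on the loss, so they are rate-optimal for all losses of the form (4.1) at once. Polynomial rates are already excluded by the usual cryptographic assumption that noisy parities of unrestricted size cannot be detected by polynomial-size circuits.

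**Corollary 1.** *Let $\mathcal L$ have order $p$ and $d=\lfloor N^\delta\rfloor$. If a fast stable rule has $\mathcal R_N=O(N^{-\delta'})$ for some $\delta'>0$, then $\max_{1\le k\le n}\mathsf C(n,k)=n^{O(1)}$.*

**Remark 3.** The hard laws have independent binary covariates and no treatment effect. In Theorem 2(ii), the outcome follows a Gaussian linear model, and only a fixed number of covariates affect the treatment or the outcome. All lower bounds use the single dose $t=1/4$, so they also cover dose-specific weights.

Finally, consider the closed-form weights of Ai, Huang and Zhang. With $u_i=u_K(T_i,\boldsymbol X_i)$, these are $\widehat\pi_i=1-\Delta^\top\widehat G^{-1}u_i$, where
$$\widehat G=\frac1N\sum_iu_iu_i^\top,\qquad\Delta=\frac1N\sum_iu_i-\frac1{N(N-1)}\sum_{i\ne l}u_K(T_i,\boldsymbol X_l).$$
They do not depend on the choice of basis for the sieve. We normalize $u_K$ to be orthonormal under the uniform law on $[0,1]\times\{\pm1\}^d$, and put $\zeta(K)=\sup\|u_K\|$.

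**Theorem 4.** *Let the sieve and the bandwidth be nonrandom, with $\zeta(K)^2\log N=o(Nh)$. The closed-form weights have $\mathcal R_N\ge c\rho_k$ whenever $\binom dk\ge N$. Hence they obey the conclusions of Theorems 2(ii) and 3(ii) without Assumption 4.*

This does not conflict with the theory of Ai, Huang and Zhang, in which $d$ is fixed and the sieve is assumed to approximate $\pi$.

## 5 Two Ways to Restore a Polynomial Rate

For a finite set $\mathcal B\subset\mathbb R^d$, let $\mathcal V(\mathcal B)$ consist of $1$ and the indicators $\mathbb 1(\widetilde\beta^\top\boldsymbol x\ge l/N)$, for $\widetilde\beta\in\mathcal B$ and integers $|l|\le N^2$.

**Method 1 (Slow, outcome-free).** Apply Section 3 with $\mathcal V(\mathcal B)$, where $\mathcal B=(N^{-1}\mathbb Z\cap[-1,1])^d$.

**Method 2 (Fast, outcome-assisted).** Split the sample in half. On the first half, regress $Y$ on $(1,\boldsymbol X)$ among the units with $|T_i-t_j|\le h$, obtaining slopes $\widehat\beta_j$. Apply Section 3 to the second half with $\mathcal V(\{\widehat\beta_1,\dots,\widehat\beta_J\})$. All tuning constants refer to the size of the second half. This balances the distribution of a prognostic score in the sense of Hansen (2008).

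**Theorem 5.** *Let $d\le N^{1/20}$. For every loss, both methods have $\mathcal R_N\le CN^{-1/6}$. Neither set of weights depends on the loss.*

## Appendix

### A Proof of Theorem 1

Constants in this section are uniform in $k$ and in admissible $(b,f)$. The variable $W$ is uniformly sub-Gaussian, and $\mathbb P(|W|\le2)\ge3/4$. We have $|g_0|\le C$, because $\psi\le0$ on the negative axis, $\psi\ge0$ on the positive axis, and $|\psi|$ is bounded away from zero outside a compact set. The function $\bar\psi:=\psi*\varphi$ has a continuous, strictly positive derivative.

For $m=1,2$ and $0<\eta\le2$,
$$\int\{\psi(y+z+\eta)-\psi(y+z-\eta)\}^mf(z)\,dz\le C\eta e^{C|y|}.\tag{A.1}$$
To see this, keep one nonnegative difference and bound the remaining factors by $Ce^{C|y|}\cosh(Cz)\varphi(z)$. A change of variables moves the difference onto this smooth function of $z$, and the mean value theorem gives (A.1).

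**Step 1: accuracy forces balance of the parity.**

**Lemma A.** *Fix $\boldsymbol x_i\in\{\pm1\}^k$, $z_i\in[-1,1]$ and real $\omega_i$ with $\sum_i|\omega_i|\le M$. Let $e_i=b\sigma^\top\boldsymbol x_i+\varepsilon_i-g_0$, where $\sigma$ is uniform on $\{\pm1\}^k$ and the $\varepsilon_i$ have density $f$, all independently. Let $D$ be the supremum of $\min(1,|\theta_1|+|\theta_2|)$ over the minimizers of $\sum_i\omega_i\mathcal L(e_i-\theta_1-\theta_2z_i)$, with $D=1$ if there is none. Then*
$$|\rho(b,f)|\,\Big|\sum_i\omega_i\prod_jx_{ij}\Big|\le CM(\mathbb ED^2)^{1/2}.$$

*Proof.* Put $\xi=\sum_i\omega_i\psi(e_i)$ and $\xi_0=\xi-\mathbb E(\xi|\sigma)$. Substituting $\sigma_j\mapsto\sigma_jx_{ij}$ in the $i$th term gives
$$\mathbb E(\sigma_1\cdots\sigma_k\,\xi)=\rho(b,f)\sum_i\omega_i\prod_jx_{ij}.$$
It therefore suffices to prove $\mathbb E|\xi|\le CMr$, where $r=(\mathbb ED^2)^{1/2}$.

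We first bound $\mathbb E|\xi|$ from below. Given $\sigma$, the terms of $\xi_0$ are independent and centered. Each $b\sigma^\top\boldsymbol x_i$ has the law of $W$. The variance of $\psi(y+\varepsilon_i)$ is at least a quarter of its value under Gaussian errors, and that value is positive and continuous in $y$. Thus $\mathbb E\xi_0^2\ge c\|\omega\|^2$. Expanding the fourth power gives $\mathbb E\xi_0^4\le C\|\omega\|^4$. By Hölder's inequality,
$$\mathbb E|\xi|\ge\tfrac12\mathbb E|\xi_0|\ge c\|\omega\|.\tag{A.2}$$

For the upper bound, let
$$\Omega(\eta)=\sum_i|\omega_i|\{\psi(e_i+\eta)-\psi(e_i-\eta)\}.$$
Suppose $D<\eta\le1$. At a minimizer, the left derivative of the criterion in $\theta_1$ is nonpositive and the right derivative is nonnegative. By monotonicity of $\psi$, each lies within $\Omega(\eta)$ of $-\xi$. Hence $|\xi|\le\Omega(\eta)$. This step does not need the signed criterion to be convex.

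Put $H=C\sum_i|\omega_i|\exp(C|b\sigma^\top\boldsymbol x_i|)$, so that $\mathbb EH^2\le CM^2$. We have $|\mathbb E(\xi|\sigma)|\le H$, and (A.1) gives $\mathbb E\{\Omega(\eta)|\sigma\}\le\eta H$. Define
$$G_l=\Omega(2^{-l})-\mathbb E\{\Omega(2^{-l})|\sigma\},\qquad G^2=\xi_0^2+\sum_{l\ge0}2^{l/2}G_l^2.$$
By (A.1), $\mathbb EG_l^2\le C2^{-l}\|\omega\|^2$, so $\mathbb EG^2\le C\|\omega\|^2$.

If $D<2^{-l}$, then $|\xi|\le2^{-l}H+2^{-l/4}G$. If $D=1$, then $|\xi|\le H+G$. In every case $|\xi|\le2DH+2D^{1/4}G$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|\xi|\le CMr+C\|\omega\|r^{1/4}.$$
If $r$ is below a small constant, (A.2) lets us absorb the last term into the left side. Otherwise the claim follows from $\mathbb E|\xi|\le CM$. ∎

**Step 2: the hard laws.** Let $a(t)$ equal $1$ on $[0,3/8]$ and $-1$ on $[5/8,1]$, and be linear in between. For $|S|=k$ and $\sigma\in\{\pm1\}^S$, take $\boldsymbol X$ uniform on $\{\pm1\}^d$ and
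$$f_{T|X}(t|\boldsymbol x)=1+\tfrac14a(t)\chi_S(\boldsymbol x),\qquad Y^*(t)=b\sum_{j\in S}\sigma_jX_j+\varepsilon,\quad\varepsilon\sim f.\tag{A.3}$$
Then $g\equiv g_0$ for every $\sigma$. Assumptions 1 and 2 hold after moving $\mathbb E\varepsilon$ into $\alpha$. The upper bound on the increments in Assumption 3 follows from (A.1). The lower bound follows from $f\ge\varphi/4$, $\bar\psi'>0$ and $\mathbb P(|W|\le2)\ge3/4$. So these laws belong to $\mathcal P_d$.

Let $\mathcal A$ be the event in (2.2) at $t=1/4$. On $\mathcal A$, let $\omega_i$ be proportional to $w_i\mathcal K_h(T_i-1/4)$ with $\sum_i\omega_i=1$. The joint law of the design and the weights does not depend on $\sigma$, $b$ or $f$. Draw $\sigma$ uniformly, and apply Lemma A conditionally on the design and the output of the rule, to the units with $\omega_i\neq0$. Taking expectations, and then the supremum over $(b,f)$, gives
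$$\rho_k\,\mathbb E\Big\{\mathbb 1_{\mathcal A}\Big|\sum_i\omega_i\chi_S(\boldsymbol X_i)\Big|\Big\}\le CM\mathcal R_N.\tag{A.4}$$
Choose $c_0$ so that the hypothesis of the theorem makes this expectation at most $1/16$.

**Step 3: the test.** Given $N$ pairs $(\boldsymbol X_i,B_i)$, draw $T_i$ from the density $1+a(t)B_i/2$. Run the rule on $\{(T_i,\boldsymbol X_i)\}$, withholding the labels, and compute
$$V=\mathbb 1_{\mathcal A}\sum_i\omega_i(1/2-B_i).$$
Then $|V|\le3M/2$, and $a(T_i)=1$ whenever $\omega_i\ne0$.

Under $H_0$, such units have $\mathbb E(B_i|T_i,\boldsymbol X_i)=1/2$, so $\mathbb EV=0$. Under $H_1$ the design follows (A.3), and such units have
$$\mathbb E(B_i|T_i,\boldsymbol X_i)=\frac{\chi_S(\boldsymbol X_i)/2+1/2}{1+\chi_S(\boldsymbol X_i)/4}=\frac25\{1+\chi_S(\boldsymbol X_i)\}.$$
Therefore
$$\mathbb EV\ge\frac{\mathbb P(\mathcal A)}{10}-\frac25\cdot\frac1{16}\ge\frac1{40}.$$
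Average $CM^2$ independent copies of $V$ and reject above $1/80$. By Chebyshev's inequality, the error probabilities are at most $1/4$. The test does not use $k$, and it is computed by a circuit of size polynomial in $N$. ∎

### B Proof of Proposition 1

Let $U_1,\dots,U_k$ be independent and uniform on $[-1,1]$, and let $Z$ be standard normal. Writing each finite difference as an integral gives
$$\mathbb E\{\sigma_1\cdots\sigma_k\bar\psi(W-y)\}=b^k\,\mathbb E\bar\psi^{(k)}\Big(b\sum_jU_j-y\Big).\tag{B.1}$$
Moreover $\bar\psi^{(k)}(y)=\mathbb E\{\mathrm{He}_k(Z)\psi(y+Z)\}$, where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_k(Z)^2=k!$.

**(i)** Take $f=\varphi$ and let $b\to0$. Then $g_0$ tends to the solution $y_0$ of $\bar\psi(-y_0)=0$, and by (B.1),
$$\rho(b,\varphi)/b^k\to\mathbb E\{\mathrm{He}_k(Z)\psi(Z-y_0)\}.$$
Suppose the limit vanishes for all large $k$. The Hermite polynomials are complete in $L^2(\varphi)$, so $\psi$ is a polynomial almost everywhere. Then $\mathcal L$ is a polynomial.

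**(ii)** We choose an error density that oscillates at the frequency of the parity. Let $\Lambda\in[\pi\sqrt k/2,\ \pi\sqrt k/2+C_0]$, with $C_0$ fixed below. Put $b=\pi/(2\Lambda)$ and
$$f(z)=\varphi(z)\{1+\tfrac12\cos(\Lambda z+\phi)\}/z_\phi,$$
where $z_\phi\in[1/2,3/2]$ is the normalizing constant. This pair is admissible, and $e^{-\mathrm i\Lambda W}=(-\mathrm i)^k\sigma_1\cdots\sigma_k$. Substituting $z=W+\varepsilon-g_0$ gives
$$z_\phi\,\rho(b,f)=\mathbb E\{\sigma_1\cdots\sigma_k\bar\psi(W-g_0)\}+\tfrac12\mathrm{Re}\big\{(-\mathrm i)^ke^{\mathrm i(\phi+\Lambda g_0)}I\big\},\tag{B.2}$$
where
$$I=\int\psi(z)\gamma(z+g_0)e^{\mathrm i\Lambda z}dz,\qquad\gamma(y)=\mathbb E\varphi(y-W).$$
By (B.1) and Cauchy–Schwarz, the first term of (B.2) is at most $C(k!/k^k)^{1/2}$ in absolute value. This is exponentially small.

To evaluate $I$ we use the classical expansion (Erdélyi, 1956)
$$\int_0^\infty z^{p-1}q(z)e^{\pm\mathrm i\Lambda z}dz=\Gamma(p)e^{\pm\mathrm i\pi p/2}q(0)\Lambda^{-p}+O(\Lambda^{-p-1}),\tag{B.3}$$
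uniformly for $q$ in a bounded set of Schwartz functions. To verify it, put $n=\lceil p\rceil+1$ and subtract from $q$ the product of $e^{-z}$ and the degree-$n$ Taylor polynomial of $e^zq(z)$. The subtracted part gives explicit gamma integrals. The remainder can be integrated by parts $n$ times without boundary terms.

All moments of $W$ are bounded, so the functions $\gamma$ form a bounded set of Schwartz functions. As $k\to\infty$, we have $W\Rightarrow\mathcal N(0,1)$ and $\varepsilon\Rightarrow\mathcal N(0,1)$, uniformly in $\Lambda$ and $\phi$. Hence $\gamma$ converges uniformly to the $\mathcal N(0,2)$ density $\gamma_*$. By uniform integrability, $g_0$ converges to the minimizer $g_*$ for that law.

Apply (B.3) to each term of (4.1). The polynomial $P_0$ contributes less than any power of $\Lambda^{-1}$. Uniformly in $\Lambda$ and $\phi$,
$$\Lambda^pI=F(\Lambda)+o(1),\qquad F(\Lambda)=\Gamma(p)\sum_l\big(a_l^+e^{\mathrm i\pi p/2}+a_l^-e^{-\mathrm i\pi p/2}\big)\gamma_*(v_l+g_*)e^{\mathrm i\Lambda v_l}.$$
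The $l$th coefficient vanishes only if $a_l^\pm=0$, or if $p$ is an integer and $a_l^-=(-1)^{p-1}a_l^+$. In both cases the $l$th term of (4.1) is a polynomial. So some coefficient is nonzero.

The knots are distinct. For large $C_0$, the mean of $|F|^2$ over any interval of length $C_0$ is therefore bounded away from zero. Choose $\Lambda$ with $|F(\Lambda)|\ge c$.

Finally, $g_0$ is continuous and periodic in $\phi$, so $\phi+\Lambda g_0$ takes every value modulo $2\pi$. Choose $\phi$ such that $(-\mathrm i)^ke^{\mathrm i(\phi+\Lambda g_0)}F(\Lambda)=|F(\Lambda)|$. Then (B.2) gives $\rho_k\ge c\Lambda^{-p}\ge ck^{-p/2}$. ∎

### C Proof of Proposition 2

Write $\pi_i=\pi(T_i,\boldsymbol X_i)$ and $p_j=J\,\mathbb P(T\in I_j)\in[1/A,A]$. Let $\mathbb S_j$ denote the operator $(J/N)\sum_{T_i\in I_j}$.

**Step 1: feasibility.** The average $\mathbb S_j\pi_iv(\boldsymbol X_i)$ has mean $p_j\mathbb Ev(\boldsymbol X)$. The target in (3.1) differs by $O(J/N)$ from the product of $\mathbb S_j1$ and the sample mean of $v$. By Bernstein's inequality, $(\pi_i)$ violates a given constraint with probability at most $C\exp(-cN\lambda^2/J)\le C\exp(-cN^{1/10})$.

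A union bound shows that $(\pi_i)$ is feasible with probability $1-O(N^{-1})$. With the same probability, the constraints for $v=1$ give every cell positive weight. This proves stability.

**Step 2: scores within cells.** Put
$$\psi_{i,j,s}=\psi\{Y_i^*(t_j)-g(t_j)-s\},\qquad\widehat\Psi_j(s)=\mathbb S_jw_i\psi_{i,j,s}.$$
Fix $j$ and $s$, and write $m=m_{j,s}$. Let $v^*=\sum_vc_vv$ attain the infimum in $\mathcal E$ within a factor of two. Then
$$\begin{aligned}\widehat\Psi_j(s)-p_j\Psi_{t_j}(s)={}&\mathbb S_jw_i\{\psi_{i,j,s}-m(\boldsymbol X_i)\}+\{\mathbb S_j\pi_im(\boldsymbol X_i)-p_j\Psi_{t_j}(s)\}\\&+\mathbb S_j(w_i-\pi_i)v^*(\boldsymbol X_i)+\mathbb S_j(w_i-\pi_i)(m-v^*)(\boldsymbol X_i).\end{aligned}$$
When $(\pi_i)$ is feasible, the third term is at most $2\lambda\|\boldsymbol c\|_1$ in absolute value. The fourth is at most $A^2\mathbb S_j|m-v^*|(\boldsymbol X_i)$, whose mean is at most $A^3\mathbb E|m-v^*|(\boldsymbol X)$.

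The first term is a sum of independent centered variables given the design. The second is such a sum unconditionally. Given $T_i\in I_j$, all moments of $\sup_{|s|\le1}|\psi_{i,j,s}|$ are bounded. By Rosenthal's inequality, the $n$th absolute moments of both terms are $O\{(J/N)^{n/2}\}$. The same holds for the centered version of $\mathbb S_j|m-v^*|(\boldsymbol X_i)/(1+\|\boldsymbol c\|_1)$.

Each of these three variables thus exceeds $\lambda$ in absolute value with probability $O(N^{-n/20})$. Take $n=60$ and a union bound over $j$ and $s\in N^{-1}\mathbb Z\cap[-1,1]$. Since $\widehat\Psi_j$ is monotone and $\Psi_{t_j}$ is Lipschitz, with probability $1-O(N^{-1})$,
$$\max_j\sup_{|s|\le1}|\widehat\Psi_j(s)-p_j\Psi_{t_j}(s)|\le C\mathcal E,\qquad\max_j\mathbb S_j\sup_{|s|\le1}|\psi_{i,j,s}|\le C.\tag{C.1}$$
The second bound follows from the same moment argument.

**Step 3: the estimator.** Work on the event (C.1). Fix $t$ and $\theta$ with $|\theta_1|+|\theta_2|=\eta\le1/4$, and let $\ell(z)=\theta_1+\theta_2(z-t)/h$. Center the criterion (2.1) at $(g(t),0)$, rescale its slope by $h$, and divide it by $Nh$. It then has a subgradient at $\theta$ whose inner product with $\theta$ is
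$$Q=-\frac1{Nh}\sum_iw_i\mathcal K_h(T_i-t)\ell(T_i)\psi\{Y_i-g(t)-\ell(T_i)\}.$$

Only $O(Jh)$ cells meet the kernel window. Within such a cell, $\mathcal K_h(\cdot-t)\ell(\cdot)$ varies by at most $C\eta/(Jh)$. The argument of $\psi$ differs from $Y_i^*(t_j)-g(t_j)-\ell(t_j)$ by at most
$$C\{\sqrt d/J+h+1/(Jh)\}\le\lambda.$$
Use monotonicity of $\psi$, then (C.1), then Assumption 3 with $\Psi_{t_j}(0)=0$. As $\lambda\le\mathcal E$, this gives
$$Q\ge\frac c{Jh}\sum_j\mathcal K_h(t_j-t)\ell(t_j)^2-C\eta\mathcal E\ge c\eta^2-C\eta\mathcal E.$$
The last step compares the sum with an integral over at least half of the kernel's support.

Take $\eta$ to be a large multiple of $\mathcal E$. If this exceeds $1/4$, the proposition is trivial. Otherwise $Q>0$ for all such $\theta$, and by convexity the minimizers exist and satisfy $|\theta_1|+|\theta_2|\le\eta$. Since $h|g'|\le\lambda$, we obtain $\sup_tD(t)\le C\mathcal E$. The exceptional event adds $O(N^{-1/2})$ to the risk. ∎

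### D Proofs of Theorems 2 and 3 and Corollary 1

The monomial coefficients of $(\beta^\top\boldsymbol x)^n$ have $\ell_1$ norm $\|\beta\|_1^n\le d^{n/2}$. Also $|\mathcal V_k|\le(d+1)^k$, so both dictionaries below have at most $N$ elements.

**Theorem 2(i).** Each $m_{j,s}$ is a polynomial of degree $n-1$ in $\beta(t_j)^\top\boldsymbol x$ with bounded coefficients. Hence $\mathcal E\le C\lambda d^{(n-1)/2}\le CN^{-1/6}$, and Proposition 2 applies.

**Theorem 2(ii).** Suppose $\mathcal R_N\to0$. For every $k$ with $\rho_k>0$, Theorem 1 gives $\mathsf C(d,k)\le(d+1)^{C_1/\delta}$ for all large $d$. The exponent does not depend on $k$. By Proposition 1(i), this contradicts Assumption 4(i).

**Theorem 3(i).** We use Fourier mollification followed by Taylor expansion, as in Diakonikolas, Kane and Nelson (2010). We may assume that $k$ exceeds a large constant, since $\mathcal R_N\le1$. The polynomial $P_0$ is handled as in Theorem 2(i). By linearity it suffices to treat one remaining term of (4.1), written $\psi_0(v-v_l)$ with $\psi_0$ positively homogeneous of degree $p-1$.

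Let $\nu$ be a real Schwartz function whose Fourier transform is supported on $[-1,1]$ and equals one near zero. Put $F=\psi_0*\nu$. All moments of $\nu$ of positive order vanish. Expanding $\psi_0$ around $z$ to order $\lceil p\rceil+1$ therefore gives $F(z)-\psi_0(z)=O(z^{-2})$ as $|z|\to\infty$. Thus $F-\psi_0$ is integrable.

The Fourier transform of $\nu^{(n)}$ is supported on $[-1,1]$, and each of its derivatives of fixed order is bounded by a polynomial in $n$. Hence $\int(1+|y|)^{p-1}|\nu^{(n)}(y)|dy\le C2^n$. For $\Lambda\ge1$, the function $F_\Lambda(z)=\Lambda^{1-p}F(\Lambda z)$ consequently satisfies
$$\int|F_\Lambda-\psi_0|\le C\Lambda^{-p},\qquad|F_\Lambda^{(n)}(z)|\le C(2\Lambda)^n(1+|z|)^{p-1}.$$

Let $P_k$ be the degree-$k$ Taylor polynomial of $F_\Lambda$ at zero. Put
$$U=\varepsilon+\alpha(t_j)-g(t_j)-s-v_l,\qquad Z=\beta(t_j)^\top\boldsymbol X+U.$$
The variable $Z$ has a density bounded by $A$, and $\mathbb E|Z|^n\le(C\sqrt n)^n$. Therefore
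$$\mathbb E|\psi_0(Z)-P_k(Z)|\le C\Lambda^{-p}+C(C\Lambda/\sqrt k)^{k+1}\le Ck^{-p/2},$$
on taking $\Lambda=c\sqrt k$ with $c$ small. By Jensen's inequality, $v^*(\boldsymbol x)=\mathbb EP_k\{\beta(t_j)^\top\boldsymbol x+U\}$ approximates the corresponding part of $m_{j,s}$ at least as well. Its coefficients satisfy
$$\|\boldsymbol c\|_1\le C\sum_{n\le k}\frac{(2\Lambda)^n}{n!}\mathbb E(\sqrt d+|U|)^n\le Cd^{k/2}\,\mathbb Ee^{2\Lambda(1+|U|)}\le d^{k/2}e^{Ck}\le d^k\le N^{1/30}.$$
So $\mathcal E\le C(k^{-p/2}+N^{-1/6})$, and Proposition 2 gives the claim.

**Theorem 3(ii).** Take $k=\lceil C_2\log N/\log d\rceil$. Choose $C_2$ so large that $k\ge k_0$, Proposition 1(ii) applies, and $d^{c_*k}>N^{C_1}$. We have $k\le\sqrt d$ because $d\ge\log^2N$. Assumption 4(ii) and Theorem 1 give $\mathcal R_N>c_0\rho_k/M\ge ck^{-p/2}/M$.

**Corollary 1.** Let Proposition 1(ii) hold for $k\ge k_1$. Given $n$, take $N$ to be a sufficiently large fixed power of $n$. Then $d\ge n$ and $\mathcal R_N\le c_0\rho_k/M$ for $k_1\le k\le n$. Append $d-n$ independent signs to each covariate vector and apply Theorem 1. For $k<k_1$, use exhaustive search. ∎

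### E Proof of Theorem 4

Let $\mathbb E_0$ denote expectation under the uniform law on $[0,1]\times\{\pm1\}^d$. Under (A.3) both marginals are uniform, so $\mathbb E\Delta=\frac14\mathbb E_0(a\chi_Su_K)$. The functions $a\chi_S$ are orthogonal with norms at most one. Bessel's inequality gives $\sum_S\|\mathbb E_0(a\chi_Su_K)\|^2\le K$, as in the statistical query bound of Blum et al. (1994). Since $\binom dk\ge N$, some $S$ of size $k$ has $\|\mathbb E\Delta\|^2\le K/N$. Fix this $S$.

The variance bounds for sample means and U-statistics give $\mathbb E\|\Delta\|^2\le CK/N$. Also $\mathbb E\widehat G\succeq\frac34I$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the smallest eigenvalue of $\widehat G$ is below $1/2$ with probability at most $K\exp\{-cN/\zeta(K)^2\}=o(1)$. Hence
$$\sum_i(\widehat\pi_i-1)^2=N\Delta^\top\widehat G^{-1}\Delta=O_P(K).$$
Since $K\le\zeta(K)^2=o(Nh)$, Cauchy–Schwarz gives
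$$\sum_i|\widehat\pi_i-1|\,\mathcal K_h(T_i-1/4)=o_P(Nh).$$

Thus $\mathbb P(\mathcal A)\to1$ with $M=2$. Moreover $\sum_i\omega_i\chi_S(\boldsymbol X_i)\to1/4$ in probability, as it does for constant weights. Now (A.4) gives $\mathcal R_N\ge c\rho_k$.

For the conclusion of Theorem 2(ii), take any fixed $k>1/\delta$ with $\rho_k>0$. For that of Theorem 3(ii), take $k=\lceil C_2\log N/\log d\rceil$ with $C_2\ge2$ large, and use $\binom dk\ge d^{k/2}$ for $k\le\sqrt d$. ∎

### F Proof of Theorem 5

Suppose first that, for each $j$, some $\widetilde\beta\in\mathcal B$ satisfies
$$\|\widetilde\beta-\beta(t_j)\|_1\le C\lambda.\tag{F.1}$$
Write $m_{j,s}(\boldsymbol x)=\mu\{\beta(t_j)^\top\boldsymbol x\}$, where $\mu$ is nondecreasing and $|\mu(y)|\le Ce^{C|y|}$. Let $r(\boldsymbol x)=\lfloor N\widetilde\beta^\top\boldsymbol x\rfloor/N$. Monotonicity and Assumption 3 give
$$\mathbb E|\mu\{r(\boldsymbol X)\}-m_{j,s}(\boldsymbol X)|\le\Psi_{t_j}(s-C\lambda)-\Psi_{t_j}(s+C\lambda)\le C\lambda.$$
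By the sub-Gaussian tails, clipping $r$ at $\pm\lceil\log^{3/4}N\rceil$ adds $O(N^{-1})$ to this error. After clipping, $\mu\circ r$ is a combination of elements of $\mathcal V(\mathcal B)$ with $\|\boldsymbol c\|_1\le C\exp(C\log^{3/4}N)$. Hence $\mathcal E\le CN^{-1/6}$.

In Method 1, (F.1) holds by rounding, and $\log|\mathcal V(\mathcal B)|\le Cd\log N\le N^{1/15}$. Proposition 2 applies.

In Method 2, the following statements hold for all $j$ with probability $1-O(N^{-1})$, by Bernstein's and Hoeffding's inequalities.

- The window $|T_i-t_j|\le h$ contains at least $cNh$ units of the first half.
- Every entry of the sample second-moment matrix of $(1,\boldsymbol X)$ in this window is within $h$ of its mean.
- Every entry of the sample mean of $(1,\boldsymbol X)\varepsilon$ in this window is at most $h$ in absolute value.

By overlap, the population second-moment matrix in the window is at least $A^{-3}I$. Since $dh\to0$, the sample matrix has eigenvalues bounded away from zero. Within the window, the regression function differs from $\alpha(t_j)+\beta(t_j)^\top\boldsymbol x$ by at most $C\sqrt d\,h$. It follows that $\|\widehat\beta_j-\beta(t_j)\|\le C\sqrt d\,h$, and so $\|\widehat\beta_j-\beta(t_j)\|_1\le Cdh\le C\lambda$. This is (F.1). Apply Proposition 2 conditionally on the first half. ∎
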